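# The price of memory in the multiarmed bandit problem with multiple plays

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A player samples $m$ out of $N$ arms at each stage. The rewards are i.i.d. or Markovian, with finitely many values and positive transition probabilities. The player knows only that they are Markovian of order $k$, and must use a rule that is uniformly good for all such chains. We find how the least attainable coefficient of $\log t$ in the regret depends on $k$. It grows exponentially, at a rate given by a linear program. We determine it within a constant factor for every configuration, and in many cases within a factor $1+o(1)$. The polynomial correction to the exponential depends on how well the $m$-th best mean can be approximated by rationals, already for Bernoulli arms. When the gap $\Delta$ between the means is small, memory costs nothing to first order until $k$ reaches a threshold, which we locate within $O(\log\log(1/\Delta))$.

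## 1. Introduction

Anantharam, Varaiya and Walrand extended the theory of Lai and Robbins [10] to multiple plays, for i.i.d. rewards in [1] and for Markovian rewards in [2]. In each part the player is told how much memory the rewards have. We ask what this knowledge is worth. If the arms are i.i.d. or Markovian, but the rule must remain uniformly good when each reward may depend on the preceding $k$, how large must its regret be?

For fixed $k$, an efficient rule plays an inferior arm about $(\log t)/K_k$ times by stage $t$. Here $K_k$ is the least Kullback-Leibler number from that arm to a chain of order $k$ whose mean exceeds the $m$-th best mean $\mu$. This is a nonconvex minimization in exponentially many variables. Our main result, Theorem 5.1, reduces it to the choice of one periodic pattern of rewards.

For a Bernoulli arm with mean $p<\mu$, put $H=\mu\log\frac1p+(1-\mu)\log\frac1{1-p}$. The result then reads as follows.

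| Case | $1/K_k$ as $k\to\infty$ |
|---|---|
| $p\le 1/2$, any $\mu$ | $\sim p^{-k}/[(1-p)\,k\log(1/p)]$ |
| $p>1/2$, $\mu$ rational | $\asymp e^{kH}/k^{2}$ |
| $p>1/2$, $\mu$ a quadratic irrational | $\asymp e^{kH}/k^{3/2}$ |

Earlier work treats either a fixed model or unrestricted dependence. Moulos [11] gives finite-time bounds for one-parameter exponential families of chains. Roy, Shakkottai and Srikant [13] study rules meant for both i.i.d. and two-state first order arms. Sethi et al. [14] show that the same kind of minimization governs sequential tests on a fixed state space. Closest to our question, Fan and Glynn [4] show that rules optimized for i.i.d. rewards can suffer polynomial regret under Markovian dependence, and that extra exploration protects against a limited set of chains. Hira et al. [8] show that with hidden states, consistent rules that rarely switch have superlogarithmic regret. As far as we know, the growth in $k$ has not been determined before, even on the exponential scale.

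In §3 we reduce the regret to $K_k$ by known methods. The new results are in §4-7. Throughout, $t\to\infty$ before $k\to\infty$.

## 2. Setup

Rewards lie in a finite set $X\subset[0,1]$, scaled to contain $0$ and $1$. A *state* is a word $x=x_1\cdots x_k\in X^k$. For $y\in X$ write $x\cdot y=x_2\cdots x_ky$, and put
$$r(x)=(x_1+\cdots+x_k)/k .$$
A *path* is a sequence of states in which each $x$ is followed by some $x\cdot y$.

Let $\mathcal M_k$ be the set of arrays $Q(x,y)>0$ with $\sum_yQ(x,y)=1$. An arm with law $Q$, whose last $k$ rewards form $x$, next pays $y$ with probability $Q(x,y)$. Its first $k$ rewards may have any distribution with full support. Arms are independent and move only when played. The states form an irreducible aperiodic chain with invariant distribution $\pi_Q$, and the mean reward is $\mu(Q)=\sum_x\pi_Q(x)r(x)$. With $\mathcal M_0$ denoting the i.i.d. laws, $\mathcal M_0\subset\mathcal M_1\subset\cdots$.

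Index the arms of a configuration $C=(P^{(1)},\dots,P^{(N)})$ so that their means satisfy $\mu_1\ge\cdots\ge\mu_N$. Arm $j$ is *$m$-worst* if $\mu_j<\mu_m$. Let $T_t(j)$ count the plays of arm $j$ in $t$ stages. The regret $R_t(C)$ is $t\sum_{i\le m}\mu_i$ minus the expected total reward. A rule is *uniformly good for order $k$* if $R_t(C)=o(t^\alpha)$ for all $C\in\mathcal M_k^N$ and $\alpha>0$.

Lemma 2.1 of [2], applied to the chain of states, says that an arm with law $P$ makes on average $\pi_P(x)P(x,y)\,\mathbf ET_t(j)+O(1)$ transitions from $x$ to $x\cdot y$. Hence
$$R_t(C)=t\sum_{i\le m}\mu_i-\sum_j\mu_j\,\mathbf ET_t(j)+O(1).\tag{2.1}$$

For $P,Q\in\mathcal M_k$ and $\mu(P)<\mu<1$, define
$$d(x)=\sum_yP(x,y)\log\frac{P(x,y)}{Q(x,y)},\qquad I(P,Q)=\sum_x\pi_P(x)d(x),$$
$$K_k(P,\mu)=\inf\{I(P,Q)\mid Q\in\mathcal M_k,\ \mu(Q)>\mu\}.\tag{2.2}$$
Clearly $K_k$ is nonincreasing in $k$.

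**Lemma 2.1 :** $K_k(P,\mu)$ is finite, positive and left continuous in $\mu$.

**Proof :** Multiply $Q(1\cdots1,y)$ by $\theta\in(0,1)$ for each $y\ne1$, and give the freed mass to $y=1$. This only lengthens the stays in the state $1\cdots1$. So it strictly increases the mean, which tends to $1$ as $\theta\to0$. Thus (2.2) is finite, and is unchanged if $\mu(Q)\ge\mu$ is allowed. The other claims follow because $\mu(\cdot)$ is continuous and the sets $\{Q\mid I(P,Q)\le b\}$ are compact. ∎

We will use the following consequence of the data processing inequality. If $D$ is the Kullback-Leibler number from a law $\mathbf P$ to a law $\mathbf Q$, then for every event $F$
$$D\ge \mathbf P(F)\log\frac1{\mathbf Q(F)}-\log2.\tag{2.3}$$

## 3. The regret of a uniformly good rule

The next theorem is of the type proved in [3] and [5]. Its proof adapts the mixture statistics and the round-robin rule of [1], [2], and is included for completeness.

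**Theorem 3.1 :** A rule that is uniformly good for order $k$ satisfies, for each $C\in\mathcal M_k^N$,
$$\liminf_{t\to\infty}\frac{R_t(C)}{\log t}\ge\sum_{j\text{ is }m\text{-worst}}\frac{\mu_m-\mu_j}{K_k(P^{(j)},\mu_m)}.\tag{3.1}$$
There is a rule for which $R_t(C)/\log t$ tends to the right side for every such $C$.

**Proof :** Let $j$ be $m$-worst. Form $C^*$ by replacing $P^{(j)}$ by any $Q\in\mathcal M_k$ with $\mu(Q)>\mu_m$. Under $C^*$, a stage that omits $j$ loses at least $\mu(Q)-\mu_m$. By (2.1), the event $\{T_t(j)\le t/2\}$ has probability $1-o(1)$ under $C$ and $o(t^{\alpha-1})$ under $C^*$. The Kullback-Leibler number between the two histories is $I(P^{(j)},Q)\,\mathbf E_CT_t(j)+O(1)$. Now (2.3) and (2.1) give (3.1).

For the rule, consider an arm with law $P$ that has been played $a\ge k$ times. Let $h_a$ be its sample mean, and let $L_a(Q)$ be the likelihood of its rewards given the first $k$. With $dQ'$ the uniform distribution on $\mathcal M_k$, put
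$$W_a(Q)=\frac{\int L_a(Q')\,dQ'}{L_a(Q)},\qquad g_{ta}=\sup\{\mu(Q)\mid W_a(Q)<t(\log t)^2\},\quad t\ge3 .$$
Then $g_{ta}$ is nondecreasing in $t$. Since $W_a(P)$ is a nonnegative martingale of mean $1$,
$$\mathbf P\{g_{ta}<\mu(P)\text{ for some }a\}\le t^{-1}(\log t)^{-2}.\tag{3.2}$$

Fix $\rho\in(0,1)$. By the exponential large deviation bounds for finite chains, there is a random index of finite mean after which every transition count is between $1-\rho$ and $1+\rho$ times $(a-k)\pi_P(x)P(x,y)$. Restrict the integral to $\{Q'\ge e^{-\rho}P\}$. After that index we get, for all $Q$,
$$\log W_a(Q)\ge(a-k)\big[(1-\rho)I(P,Q)-\rho(1+2\log|X|)\big]-\text{const}.$$
Letting $\rho\to0$ shows that, for $\mu(P)<\mu<1$,
$$\limsup_{t\to\infty}\frac{\mathbf E\,\#\{a\mid g_{ta}>\mu\}}{\log t}\le\frac1{K_k(P,\mu)}.\tag{3.3}$$

After an initial sample, the rule works in blocks of $N+1$ stages, with all statistics frozen at the start of each block. The *leaders* are the $m$ arms with the largest sample means. Stage $0$ of a block plays the leaders. Stage $j$ does the same, unless $j$ is a nonleader whose $g$ is at least the lowest leader's sample mean. In that case $j$ replaces the lowest leader.

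Let $3\varepsilon$ be less than every nonzero difference of means. Call an arm *settled* if its present and all later sample means are within $\varepsilon$ of its mean. Discard the blocks that play an arm unsettled at the start of the block, and those at whose start some arm has $g$ below its mean. By the large deviation bounds and (3.2), their expected number is finite.

In a remaining block the leaders are settled. A nonleader with a larger mean than some leader would be played. It would therefore be settled, and so outrank that leader, which is impossible. Thus the leaders have the $m$ best means, and the lowest leader has mean $\mu_m$. Every loss comes from a play of an $m$-worst arm $j$, equals $\mu_m-\mu_j$, and requires $g_{ta}>\mu_m-2\varepsilon$ at a new sample size $a$ of that arm. Apply (3.3), let $\varepsilon\to0$, and use Lemma 2.1. ∎

## 4. Construction of traps

From now on fix $P\in\mathcal M_1$, possibly i.i.d. Write $\pi=\pi_P$, $\mu_0=\mu(P)$ and $K_k(\mu)=K_k(P,\mu)$, and let $p_0$ be the least entry of $P$. The letters $c$ and $B$ denote positive constants that may change from line to line. They depend only on $P$ unless we say otherwise.

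Let $Z_0,Z_1,\dots$ be the successive states. Let $P_x$ and $Q_x$ be their laws from $Z_0=x$, with expectations $\mathbf E^P_x$ and $\mathbf E^Q_x$. Since $\pi(w)=\pi(w_1)P(w_1,w_2)\cdots P(w_{k-1},w_k)$, for all states $x,w$ we have
$$p_0\,\pi(w)\le P_x\{Z_k=w\}\le\pi(w)/p_0,\qquad P_x\{Z_i=w\}\le(1-p_0)^i\quad(i\le k).\tag{4.1}$$

For $0\le u\le1$ define
$$H(u)=\max_\nu\sum_{a,b\in X}\nu(a,b)\log\frac1{P(a,b)},\tag{4.2}$$
where $\nu$ ranges over the distributions on $X^2$ whose two marginals are equal and have mean at least $u$. As the value of this linear program, $H$ is positive, nonincreasing, concave and piecewise linear. The pair frequencies of a word $x$, read cyclically, are feasible for $u=r(x)$. Therefore
$$\pi(x)\ge p_0\,e^{-kH(r(x))}.\tag{4.3}$$

A *cycle* $\gamma$ is a periodic sequence in $X$ with least period $q\le k$. Its mean is $\mu(\gamma)$. Its *windows* are the $q$ distinct states formed by $k$ consecutive terms. At each window one letter continues $\gamma$, and the other letters are *exits*. Define the *leak* of $\gamma$ and the least *trap cost* by
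$$\Lambda(\gamma)=\sum_{\text{windows }w}\pi(w)\sum_{\text{exits }y}P(w,y),$$
$$\Gamma_k(\mu)=\min_{\gamma:\ \mu(\gamma)>\mu}\Lambda(\gamma)\Big[kH(\mu)+\log\frac1{\mu(\gamma)-\mu}\Big].\tag{4.4}$$

**Theorem 4.1 :** Let $\mu_0<\bar\mu<1$. As $k\to\infty$, uniformly in $\mu_0<\mu\le\bar\mu$,

(1) $K_k(\mu)\le(1+o(1))\,\Gamma_k(\mu)$,

(2) $c\,k\,e^{-kH(\mu)}\le\Gamma_k(\mu)\le B\,k^2e^{-kH(\mu)}$.

Moreover, if $\mu$ is fixed and $H(\mu')=H(\mu)$ for some $\mu'>\mu$, then

(3) $\Gamma_k(\mu)=O(k\,e^{-kH(\mu)})$.

**Heuristics :** Suppose an arm behaves like $P$ until it happens to follow $\gamma$ for $k$ plays, and then keeps following $\gamma$ for a very long time. Its mean is nearly $\mu(\gamma)$. Only an observed exit gives evidence against it, and under $P$ exits occur at rate $\Lambda(\gamma)$. The bracket in (4.4) is the evidence carried by one exit.

**Proof :** Let $\gamma$ have period $q$, window set $A$ and $\eta=\mu(\gamma)-\mu>0$. Write $H=H(\mu)$. The average of $r$ over $A$ is $\mu(\gamma)$, so by (4.3) some window has $\pi(w)\ge p_0e^{-kH}$. This gives the lower bound in (2). With (4.1), it also shows that under $P$ the mean time to reach $A$ from any state is at most $ke^{kH}/p_0^2$.

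Form $Q$ from $P$ by multiplying each exit probability by $\varepsilon=p_0^2\eta e^{-kH}/(2k)$ and giving the freed mass to the continuing letter. In the stationary $Q$ chain, excursions from $A$ start at rate at most $\varepsilon$ and evolve as under $P$. Hence $\pi_Q(A^c)\le\eta/2$. On $A$ the last $q$ rewards average $\mu(\gamma)$, so $\mu(Q)\ge\mu(\gamma)\pi_Q(A)>\mu$. The continuing letters contribute negative terms to $I(P,Q)$, so $I(P,Q)\le\Lambda(\gamma)\log(1/\varepsilon)$. This proves (1).

Any $\nu$ with equal marginals is a mixture of the uniform distributions on simple circuits of the complete directed graph on $X$, loops included. Go round these circuits in turn, in the right proportions, and pad to length $k$. The resulting word has cyclic pair counts within total distance $B_1$ of $k\nu$, where $B_1$ depends only on $X$.

Do this for the $\nu$ that is optimal at $u=\mu+(B_1+1)/k$, and repeat the word periodically. The cycle obtained has $\eta\ge1/k$. Its windows are the rotations of the word, so there are at most $k$ of them. Since $H(\cdot)$ is Lipschitz, each has $\pi(w)\le Be^{-kH}$. This completes (2).

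In case (3), concavity gives $H(\mu')=H(0)$. So every circuit in the decomposition of an optimal $\nu$ at $\mu'$ has value $H$ in (4.2). One of them has mean at least $\mu'$. Use this fixed circuit as $\gamma$. ∎

## 5. Optimality of traps

We now bound the cost of an arbitrary alternative. Let $Q\in\mathcal M_k$ have $\mu(Q)>\mu>\mu_0$, and write $I=I(P,Q)$ and $\Delta=\mu-\mu_0$. Let $V$ solve the Poisson equation
$$\sum_yQ(x,y)V(x\cdot y)=V(x)+r(x)-\mu(Q),\qquad \min_xV(x)=0.\tag{5.1}$$
Since $V\ge0$ and $r\le 1$, for every bounded stopping time $\tau$ and every $i$,
$$V(x)\ge\mathbf E^Q_x\sum_{l<\tau}[\mu-r(Z_l)],\qquad \mathbf E^Q_xV(Z_i)\le V(x)+i.\tag{5.2}$$

We also use the Poisson equation of $P$. Choose $f:X\to\mathbb R$ so that $\xi(a,b)=b-\mu_0+f(b)-f(a)$ satisfies $\sum_bP(a,b)\xi(a,b)=0$ for all $a$. Put
$$v(a)=\sum_bP(a,b)\xi(a,b)^2,\qquad\sigma^2=\sum_a\pi(a)v(a).$$
Then $\sigma^2$ is the asymptotic variance of the rewards. It is positive because $\xi(1,1)\ne0$.

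Three lemmas prepare for Theorem 5.1. The first shows that $V$ is large at most states. The other two measure the cost of keeping it small somewhere.

**Lemma 5.1 :** Let $0<\varepsilon<1/5$. Suppose that $\sqrt{2\sigma^2I}\le(1-5\varepsilon)\Delta$, and that $I$ is small enough in terms of $\varepsilon$ and $P$. Then for every $n\ge1$,
$$\pi\{V<\varepsilon n\Delta-Bk\}\le2nI/\varepsilon^4 .$$

**Proof :** Let $\delta(x)=\sum_yQ(x,y)\xi(x_k,y)$. With $u_y=Q(x,y)/P(x,y)-1$,
$$\delta(x)=\sum_yP(x,y)\,u_y\,\xi(x_k,y),\qquad d(x)=\sum_yP(x,y)[u_y-\log(1+u_y)].$$
We have $u-\log(1+u)\ge u^2/(2+2|u|)$, and $|u_y|\le B\sqrt{d(x)}$ by Pinsker's inequality. The Cauchy-Schwarz inequality now gives $|\delta(x)|\le\sqrt{2v(x_k)d(x)}+Bd(x)$. Using it again, for small $I$,
$$\sum_x\pi(x)|\delta(x)|\le\sqrt{2\sigma^2I}+BI\le(1+\varepsilon)(1-5\varepsilon)\Delta.\tag{5.3}$$

Let $\tau$ be the smaller of $n$ and the first time that the likelihood ratio of $Q_x$ to $P_x$ exceeds $1+\varepsilon$. If $Y_l$ is the last letter of $Z_l$, then
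$$\sum_{l<\tau}r(Z_l)\le k+\sum_{l=1}^{\tau}Y_l\le\tau\mu_0+\sum_{l<\tau}\xi(Y_l,Y_{l+1})+Bk .$$
So by (5.2),
$$V(x)\ge\Delta\,\mathbf E_x^Q\tau-\mathbf E^Q_x\sum_{l<\tau}|\delta(Z_l)|-Bk.\tag{5.4}$$
Before $\tau$ the likelihood ratio is at most $1+\varepsilon$. Also $\delta$ is bounded, and under $P_x$ the law of $Z_{k+l}$ is within $(1-p_0)^l$ of $\pi$ in total variation. Hence, by (5.3),
$$\mathbf E^Q_x\sum_{l<\tau}|\delta(Z_l)|\le(1+\varepsilon)\sum_{l<n}\mathbf E^P_x|\delta(Z_l)|\le(1-2\varepsilon)n\Delta+Bk.\tag{5.5}$$

Let $D_x$ be the Kullback-Leibler number from $P_x$ to $Q_x$ over $n$ steps. Since $\sum_x\pi(x)D_x=nI$, we have $D_x\le\varepsilon^4/2$ outside a set of $\pi$-measure at most $2nI/\varepsilon^4$. For such $x$ the two laws are within $\varepsilon^2/2$ in total variation. As $Q_x\{\tau<n\}\ge(1+\varepsilon)P_x\{\tau<n\}$, this forces $Q_x\{\tau<n\}\le\varepsilon$. So $\mathbf E_x^Q\tau\ge(1-\varepsilon)n$, and (5.4), (5.5) give the result. ∎

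**Lemma 5.2 :** For a set of states $A$, a number $M>0$ and $j\in\{1,2\}$, let
$$F_j=\{Z_i\notin A\text{ for }j\le i\le k,\text{ and }V(Z_k)\ge M\}.$$
Then
$$jI\ge\sum_{x\in A}\pi(x)\Big[P_x(F_j)\log\frac1{Q_x(F_j)}-\log2\Big].$$

**Proof :** Let $\tau_j$ be the time of the $j$-th return to $A$. The chain observed on $A$ preserves the restriction of $\pi$ to $A$, so Kac's formula gives
$$\sum_{x\in A}\pi(x)\,\mathbf E^P_x\sum_{l<\tau_j}d(Z_l)=jI .$$
Let $\tau$ be the smaller of $k$ and the first $i\ge j$ with $Z_i\in A$. Then $\tau\le\tau_j$, and the path up to $\tau$ determines $F_j$. The Kullback-Leibler number between the two laws of this stopped path is $\mathbf E^P_x\sum_{l<\tau}d(Z_l)$. Apply (2.3). ∎

**Lemma 5.3 :** Let $k$ be large. Suppose that $\pi\{V<M\}\le p_0^3/4$ for some $M\ge e^{kH(1)/5}$. Let $A$ be the set of states of a path with at most $k/4$ terms, and suppose that $V\le k$ on $A$. Then $I\ge c\,k\,\pi(A)$.

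**Proof :** Fix $x\in A$. We first find two letters such that a path leaving $x$ by these letters avoids $A$ at all times $2\le i\le k/4$.

The states of $A$ are the subwords of length $k$ of a word $u$ of length less than $5k/4$. Let $z$ be the suffix of $x$ of length $\lceil k/2\rceil$. Suppose a path from $x$ is in $A$ at a time $2\le i\le k/4$. Then $z$ occurs in $u$, ending at a position $e\in[3k/4,5k/4]$, and $u_{e+1}u_{e+2}$ are the first two letters emitted by the path.

Let $e'$ and $e''$ be the least and greatest such positions, if there are any, and put $s=e''-e'\le|z|$. Consider such a position $e$ with $e\le e''-2$, so that $s\ge2$. The positions $e+1$ and $e+2$ lie in the occurrence of $z$ ending at $e''$. Comparing it with the occurrence ending at $e'$ gives
$$u_{e+1}u_{e+2}=u_{e+1-s}\,u_{e+2-s}.$$
The right side lies in the occurrence ending at $e$, at a place in $z$ that does not depend on $e$. Allowing also $e=e''-1$ and $e=e''$, at most three two-letter words arise. Since $|X|^2\ge4$, the required letters exist.

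By (4.1) it follows that
$$P_x(F_2)\ge p_0^2-k^2(1-p_0)^{k/4}-p_0^2/4\ge p_0^2/2 .$$
By (5.2) and Markov's inequality, $Q_x(F_2)\le2k/M$. Now use Lemma 5.2. ∎

**Theorem 5.1 :** Fix $\mu_0<\mu<1$ and write $H=H(\mu)$. There is $c_0>0$ such that, as $k\to\infty$,
$$\min\{(1-o(1))\,\Gamma_k(\mu),\ c_0k^2e^{-kH}\}\le K_k(\mu)\le(1+o(1))\,\Gamma_k(\mu).\tag{5.6}$$
In particular $K_k(\mu)\asymp\Gamma_k(\mu)$. Moreover $K_k(\mu)\sim\Gamma_k(\mu)$ whenever $\Gamma_k(\mu)=o(k^2e^{-kH})$.

**Proof :** In this proof constants may depend on $\mu$, and $k$ is large. By Theorem 4.1, only the first inequality of (5.6) needs proof. So suppose that $\mu(Q)>\mu$ and
$$I\le\min\{\Gamma_k(\mu),\ c_0k^2e^{-kH}\},\tag{5.7}$$
where $c_0\le1$ will be chosen in Step B. We must show that $I\ge(1-o(1))\Gamma_k(\mu)$, uniformly in $Q$.

Put $M=e^{kH}/k^4$. Lemma 5.1 with $\varepsilon=1/10$ and $n=\lceil e^{kH}/k^3\rceil$ gives
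$$\pi\{V<M\}=O(1/k).\tag{5.8}$$
Thus Lemma 5.3 is available.

For each state $x$ choose a successor $x^+=x\cdot y$ that minimizes $V$. A path is *greedy* if it always moves from $x$ to $x^+$. Define
$$s(x)=\sum_yQ(x,y)[V(x\cdot y)-V(x^+)]\ge0 .$$
Summing (5.1) along a greedy path $z_0,z_1,\dots$ gives
$$V(z_i)+\sum_{l<i}s(z_l)=V(z_0)+\sum_{l<i}[r(z_l)-\mu(Q)].\tag{5.9}$$
Let $n_0=\lfloor k/4\rfloor$, and call a path *long* if its first $n_0$ states are distinct. We state three steps, deduce the theorem from them, and then prove them.

*Step A :* There is $B_0$, independent of $c_0$, with the following property. On the greedy path from a zero of $V$, if $i\le n_0$ and $z_0,\dots,z_{i-1}$ are distinct, then $V(z_i)\le B_0$.

*Step B :* If $c_0$ is small enough, no greedy path with $V(z_0)\le B_0+1$ is long.

*Step C :* Let $y$ be an exit at a window $w$ of a cycle of period $q\le k/4$. Every path starting at $w\cdot y$ is long, and none of its first $k-q$ states is a window of that cycle.

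By Step B, the greedy path from a zero of $V$ repeats a state among its first $n_0$. The first repetition closes a cycle $\gamma$ of period $q\le k/4$. Let $A$ be its set of windows. By Step A, $V\le B_0$ on $A$. Taking (5.9) once round $\gamma$ gives
$$\sum_{w\in A}s(w)=q\,[\mu(\gamma)-\mu(Q)].$$
Hence $\eta=\mu(\gamma)-\mu$ is positive, and $s(w)\le k\eta/4$ on $A$.

Let $y$ be an exit at $w\in A$. By Steps B and C, $V(w\cdot y)>B_0+1$. So $V(w\cdot y)-V(w^+)\ge1$, and therefore
$$V(w\cdot y)+k\le2k\,[V(w\cdot y)-V(w^+)].$$
The event $F_1$ of Lemma 5.2 requires the first letter to be an exit. By (5.2) and Markov's inequality,
$$Q_w(F_1)\le\sum_{\text{exits }y}Q(w,y)\,\frac{V(w\cdot y)+k}{M}\le\frac{2k\,s(w)}M\le k^6\eta\,e^{-kH}.$$
On the other hand, Step C, (4.1) and (5.8) give
$$P_w(F_1)\ge\sum_{\text{exits }y}P(w,y)-O(1/k).$$
The last sum is at least $p_0$. Lemma 5.2 now yields
$$I\ge(1-o(1))\,\Lambda(\gamma)\Big[kH+\log\frac1\eta\Big]\ge(1-o(1))\,\Gamma_k(\mu),$$
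as required.

*Proof of Step A :* Let $-\beta\le0$ be the right derivative of $H(\cdot)$ at $\mu$. By concavity and (4.3), every state satisfies
$$\pi(x)\ge p_0\,e^{-kH}\,e^{\beta k[r(x)-\mu]}.\tag{5.10}$$
By (5.9), $V(z_l)\le l\le k$ for $l<i$. Lemma 5.3 and (5.10) therefore give
$$\sum_{l<i}e^{\beta k[r(z_l)-\mu]}\le B\,e^{kH}I/k.\tag{5.11}$$
If $\beta>0$, the right side is at most $Bk$ by (5.7). Using $u\le e^u$ and (5.9),
$$V(z_i)\le\sum_{l<i}[r(z_l)-\mu]\le B/\beta .$$
If $\beta=0$, then Theorem 4.1(3) applies, because $H(\cdot)$ is piecewise linear. By (5.7), $I\le Bke^{-kH}$. Now (5.11) says that $i\le B$, so again $V(z_i)\le B$.

*Proof of Step B :* Suppose such a path is long, and let $A'$ be the set of its first $n_0$ states. By (5.9), $V\le k$ on $A'$, and
$$\sum_{x\in A'}[r(x)-\mu]\ge-(B_0+1).$$
From (5.10), Jensen's inequality and $n_0\ge k/5$,
$$\pi(A')\ge p_0\,e^{-kH}\,(k/5)\,e^{-5\beta(B_0+1)} .$$
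Lemma 5.3 gives $I\ge c\,k^2e^{-kH}$, with $c$ independent of $c_0$. For $c_0<c$ this contradicts (5.7).

*Proof of Step C :* Write $w=y_{-k}\cdots y_{-1}$ and $y_0=y$, and let $y_1,y_2,\dots$ be the later letters. The $i$-th state of the path is $y_{i-k}\cdots y_{i-1}$, $i\ge1$. Since $y$ is an exit, $y_0\ne y_{-q}$. For $i\le k-q$ the $i$-th state contains both of these letters. So it does not have period $q$ and is not a window.

Suppose the states numbered $i$ and $i+q'$ coincide, where $1\le i<i+q'\le k/4$. Then $y_l=y_{l+q'}$ for $i-k\le l<i$. This range contains $-q'$ and $-q-q'$. Since $w$ has period $q$,
$$y_0=y_{-q'}=y_{-q'-q}=y_{-q},$$
a contradiction. ∎

**Corollary :** Let $C\in\mathcal M_1^N$ have an $m$-worst arm. Let $H^*$ be the largest value of $H(\mu_m)$ among the laws of its $m$-worst arms. As $k\to\infty$, the optimal coefficient (3.1) lies between constant multiples of $e^{kH^*}/k^2$ and $e^{kH^*}/k$. Its exact order is the sum of $1/\Gamma_k(\mu_m)$ over those arms.

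**Remark :** When $\Gamma_k(\mu)\asymp k^2e^{-kH}$, Theorem 5.1 gives the order of $K_k(\mu)$ but not its leading constant. We have not determined that constant.

## 6. I.I.D. rewards : Explicit rates

Let $P(a,b)=p(b)$, and fix $\mu_0<\mu<1$. Constants in this section may depend on $\mu$.

**Theorem 6.1 :** Suppose that some reward value exceeding $\mu$ has the least probability $p_0$. Then
$$K_k(\mu)\sim(1-p_0)\,p_0^k\,k\log(1/p_0).$$

**Proof :** Here $H(\mu)=\log(1/p_0)$, and the constant cycle on that value has leak $(1-p_0)p_0^k$. For large $k$ no constant cycle has a smaller leak. A cycle containing two different letters $a,b$ has leak at least $p_0^k[2-p(a)-p(b)]\ge p_0^k$. So $\Gamma_k(\mu)$ has the stated asymptotic form, and Theorem 5.1 applies. ∎

This covers Bernoulli arms with mean $p\le1/2$. Their number of plays is, to leading order in $k$, independent of how good the better arms are.

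For $p>1/2$ the rarest patterns pay poorly. A cheap trap must then have a mean just above $\mu$, while a short period keeps its leak small. The next theorem balances these two demands.

**Theorem 6.2 :** Let the arm be Bernoulli with mean $p$, where $1/2<p<\mu<1$. Put $\rho=p/(1-p)$ and $H=\mu\log\frac1p+(1-\mu)\log\frac1{1-p}$. Then $K_k(\mu)\asymp e^{-kH}G_k$, where
$$G_k=\min_{\substack{1\le q\le k\\ \mu<a/q\le1}}\ q\,\rho^{\,k(a/q-\mu)}\Big[k+\log\frac1{a/q-\mu}\Big]$$
and $a,q$ are integers. Moreover:

(1) If $\mu$ is rational, then $G_k\asymp k^2$.

(2) If $\omega\ge2$ and $|\mu-a/q|\ge c\,q^{-\omega}$ for all fractions $a/q$, then
$$c\,k^{1+1/\omega}\le G_k\le B\,k^{2-1/\omega},$$
and $K_k(\mu)\sim\Gamma_k(\mu)$.

**Proof :** We have $H(\mu)=H$ and $\pi(x)=e^{-kH}\rho^{\,k[r(x)-\mu]}$. Each exit has probability $p$ or $1-p$. By Jensen's inequality, a cycle with $a$ ones in a period $q$ satisfies
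$$\Lambda(\gamma)\ge(1-p)\,e^{-kH}\,q\,\rho^{\,k(a/q-\mu)}.$$
Conversely, for $a/q$ in lowest terms take the cycle $y_i=\lfloor(i+1)a/q\rfloor-\lfloor ia/q\rfloor$. Each window has at most $ka/q+1$ ones, so
$$\Lambda(\gamma)\le\rho\,e^{-kH}\,q\,\rho^{\,k(a/q-\mu)}.$$
Thus $\Gamma_k(\mu)\asymp e^{-kH}G_k$, and Theorem 5.1 gives the first claim.

If $\mu$ has denominator $b$, then $a/q-\mu\ge1/(bq)$. Hence $G_k\ge\min_q kq\rho^{\,k/(bq)}\ge k^2(\log\rho)/b$. Theorem 4.1(2) gives the matching upper bound. This proves (1).

For (2), put $z=k^{1/\omega}/q$. Since $\rho^{\,cz^\omega}/z$ is bounded away from zero for $z>0$, we get $q\rho^{\,k(a/q-\mu)}\ge c\,k^{1/\omega}$. This is the lower bound.

For the upper bound let $n=\lfloor k^{1-1/\omega}\rfloor$, and let $a'/q'<\mu<a/q$ be the neighbours of $\mu$ in the Farey sequence of order $n$. Then $q,q'\le n<q+q'$, and the two fractions differ by $1/(qq')$. With $b=\min\{q,q'\}$,
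$$c\,b^{-\omega}\le\frac1{qq'}\le\frac2{nb}.$$
So $b\ge c\,n^{1/(\omega-1)}$, and $a/q-\mu\le2/(nb)\le B/k$. Also $\log\frac1{a/q-\mu}=O(\log k)$. Hence $G_k\le Bnk$. This is $o(k^2)$, so the last claim follows from Theorem 5.1. ∎

**Corollary :** For every badly approximable $\mu$, and in particular every quadratic irrational, $K_k(\mu)\asymp k^{3/2}e^{-kH}$. For almost every $\mu$, and for every algebraic irrational, $K_k(\mu)=k^{3/2+o(1)}e^{-kH}$.

**Proof :** In the first case the hypothesis of (2) holds with $\omega=2$. In the other two it holds for every $\omega>2$, by the Borel-Cantelli lemma and by Roth's theorem [12] respectively. ∎

**Remark :** The evenly spaced sequences used above are known to minimize many convex costs; see Hajek [7]. Following a potential to a periodic orbit of large mean, as in §5, is a standard device of ergodic optimization [9].

## 7. Small gaps : The threshold

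Return to a general $P\in\mathcal M_1$, and let $\mu=\mu_0+\Delta$ with $\Delta\to0$. For fixed $k$ one expects $K_k\sim\Delta^2/(2\sigma^2)$, because the sample mean is an efficient estimator in the full Markov model [6]. We now find how far this persists when $k$ grows.

**Theorem 7.1 :** Let $H_0=H(\mu_0)$ and $L=\log(1/\Delta)$. There is $b_0$, depending only on $P$, such that the following hold as $\Delta\to0$.

(1) Uniformly in $1\le k\le(2L+\log L-b_0)/H_0$,
$$K_k(\mu_0+\Delta)\sim\frac{\Delta^2}{2\sigma^2}.$$
If $P$ is i.i.d., this also holds for $k=0$.

(2) For each fixed $b\ge0$, all small $\Delta$ and all $k\ge(2L+2\log L+b)/H_0$,
$$K_k(\mu_0+\Delta)\le B\,e^{-b}\Delta^2 .$$

**Proof :** Let $Q(a,y)=P(a,y)[1+\theta\xi(a,y)]$, which is i.i.d. when $P$ is. As $\theta\to0$,
$$\mu(Q)-\mu_0=\theta\sum_a\pi_Q(a)v(a)\sim\theta\sigma^2,\qquad I(P,Q)\sim\theta^2\sigma^2/2 .$$
Taking $\theta$ slightly above $\Delta/\sigma^2$ gives the upper bound in (1).

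For the lower bound it suffices, by monotonicity, to take the largest $k$ allowed. Fix $0<\varepsilon<1/5$, and suppose that some $Q\in\mathcal M_k$ has $\mu(Q)>\mu$ and $I\le(1-5\varepsilon)^2\Delta^2/(2\sigma^2)$. Lemma 5.1 with $n=\lceil\Delta^{-7/4}\rceil$ gives $\pi\{V<M\}\to0$ for $M=\Delta^{-1/2}$. For small $\Delta$ we have $M\ge e^{kH_0/5}\ge e^{kH(1)/5}$.

Let $x$ be a zero of $V$. By (5.1), $r(x)\ge\mu(Q)>\mu_0$, so $\pi(x)\ge p_0e^{-kH_0}$ by (4.3). Lemma 5.3 with $A=\{x\}$ gives
$$I\ge c\,k\,e^{-kH_0}\ge c\,e^{b_0}\Delta^2,$$
where $c$ depends only on $P$. This is a contradiction once $c\,e^{b_0}>1/(2\sigma^2)$. As $\varepsilon$ is arbitrary, (1) follows.

For (2), take the least $k$ allowed. For small $\Delta$ we have $k\le3L/H_0$, and $kH(\mu)\ge kH_0-1$ because $H(\cdot)$ is Lipschitz. Theorem 4.1 gives $K_k(\mu)\le BL^2e^{-kH_0}\le Be^{-b}\Delta^2$. ∎

**Remark :** For a Bernoulli arm, $H_0=\log(1/p)$ if $p\le1/2$, and $H_0$ is the Shannon entropy of the arm if $p\ge1/2$. For a fair coin, protection against memory up to about $2\log_2(1/\Delta)$ leaves the arm's term in the i.i.d. bound of [1] unchanged to first order. A further $O(\log\log(1/\Delta))$ symbols of memory multiply that term by an arbitrarily large factor.
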